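\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
{\theoremstyle{remark}\newtheorem{rem}{Remark}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\al}{\alpha}
\newcommand{\om}{\omega}
\newcommand{\ep}{\epsilon}
\newcommand{\alu}{\underline{\alpha}}
\newcommand{\albar}{\overline{\alpha}}

\begin{document}

\title{\bf Zeros of the Quantile-Crossing Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ordinary spectrum of a short-memory time series can vanish at any frequency. We show that the quantile-crossing spectrum cannot. For series with summable strong mixing numbers, we determine exactly the frequencies at which it can vanish at some quantile level, at infinitely many levels, and at every level. The three sets are countable and distinct, and each is given by the roots of an explicit family of polynomials with coefficients $0$ and $\pm1$. In particular, a cycle of integer period $k\ge2$ can be absent from every quantile level if and only if $k$ is not a prime power. For series without ties, the levels that carry a zero form a closed set of measure zero, and every such set occurs. When the bivariate copula densities are bounded, every zero is a cusp in the quantile level, so a spectrum that is smooth across quantiles is automatically positive.

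\bigskip\noindent
{\it Keywords}: binary time series, copula spectrum, cyclotomic polynomial, quantile-frequency analysis, spectral null, strong mixing.
\end{abstract}

\section{Introduction}

Consider a strictly stationary series $\{y_t: t\in\mathbb Z\}$ with continuous marginal distribution function $F$, and put $U_t:=F(y_t)$. The quantile-crossing process at level $\al\in(0,1)$ is $u_t(\al):=\al-I(U_t\le\al)$. If $R(\tau,\al)$ is its autocovariance at lag $\tau$, the quantile-crossing spectrum is
\begin{equation}
S(\om,\al):=\sum_{\tau=-\infty}^{\infty}R(\tau,\al)\exp(-i\om\tau).
\label{S}
\end{equation}
Frequencies are understood modulo $2\pi$. Let $m_s$ be the strong mixing number at lag $s$, that is, the supremum of $|\Pr(A\cap A')-\Pr(A)\Pr(A')|$ over $A\in\sigma(y_t:t\le0)$ and $A'\in\sigma(y_t:t\ge s)$. We adopt the dependence condition of Li (2024, Theorem 3):
\begin{enumerate}
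\item[(M)] $\sum_{s=1}^\infty m_s<\infty$.
\end{enumerate}

Crossing processes and their spectra have been studied by Kedem (1986), Linton and Whang (2007), Hagemann (2013), Dette et al.\ (2015), and Kley et al.\ (2016). Li (2024) treats (\ref{S}) as a surface over frequency and level, and estimates it by an autoregressive (AR) model whose coefficients are smooth in $\al$. Positivity of the surface matters for this approach. The standard theory of AR spectral estimation assumes a spectrum bounded away from zero (Berk 1974), and the Kullback--Leibler criterion used by Li (2024) divides by $S$. That paper also closes with the observation that AR models are less effective for deep troughs. We therefore ask where in the $(\om,\al)$ plane the spectrum can vanish.

For the ordinary spectrum the answer is trivial: the moving average $\ep_t-2\cos(\om)\ep_{t-1}+\ep_{t-2}$ has a zero at any prescribed $\om$. Crossing processes, however, are binary, and they are nested as $\al$ varies. Three lines of earlier work concern a single binary process. At frequency zero, bounded fluctuations of integer counts force a periodic or almost periodic component (Hal\'asz 1976; Aizenman et al.\ 2001). For finite-state codes, Marcus and Siegel (1987) characterize zeros at rational frequencies through running Fourier sums. Petersen (1986) studies sequences whose running sums are confined, with irrational frequencies allowed, and finds such systems that contain no finite-type subsystem of positive entropy. For general finite-valued processes, Borichev et al.\ (2017) prove that a spectral gap, or a sufficiently deep exponential zero, forces periodicity, and they ask for further restrictions on the spectrum. These results do not locate the zeros of a general mixing binary process, and they do not involve the nesting across levels.

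In this paper we classify the frequencies of zeros under (M). A zero at $\om$ forces $e^{i\om}$ to be a root of a nonzero polynomial with coefficients $0$ and $\pm1$, and we identify exactly which roots occur. In particular, a zero cannot drift in frequency as the level changes. Zeros at infinitely many levels are possible precisely at the roots of polynomials with coefficients $0$ and $1$. Zeros at all levels are possible precisely at the roots of polynomials whose nonzero coefficients read $1,-1,1,\dots,-1,1$. For example, the annual frequency can be absent from every quantile of a monthly series, but not from every quantile of a quarterly series. We then show that zeros on a set of levels of positive measure require ties in the data. Under a bound on the copula densities, smoothness in $\al$ excludes zeros altogether.

Section 2 attaches a state process to each zero. Section 3 gives the classification, and Section 4 gives the positivity results. Section 5 contains examples, Section 6 treats the biquantile-crossing spectrum, and Section 7 concludes. The properties of the state process are proved in the Appendix.

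\section{The State Process at a Zero}

Assume (M). Since $|R(\tau,\al)|\le m_{|\tau|}$ for $\tau\ne0$, and $R(\tau,\cdot)$ is Lipschitz with an absolute constant, $S$ is jointly continuous for $\al\in[0,1]$, with $S(\om,0)=S(\om,1)=0$. Write $z:=e^{i\om}$ and
\[
Z(\om):=\{\al\in(0,1):S(\om,\al)=0\}.
\]
For a Borel set $B\subseteq[0,1]$ of Lebesgue measure $h:=|B|$, define
\[
x_t:=I(U_t\in B),\qquad W_n:=\sum_{t=1}^n z^{-t}(x_t-h).
\]
A superscript $B$ is added when several sets are in use. The spectrum of $\{x_t\}$ is $S_B(\om)=\lim_n n^{-1}\E|W_n|^2$. Because $W_n$ is additive in $B$, the triangle inequality gives
\begin{equation}
S_{(a,b]}(\om)^{1/2}\le S(\om,a)^{1/2}+S(\om,b)^{1/2}.
\label{tri}
\end{equation}
Call $B$ {\it silent} at $\om$ if $S_B(\om)=0$. An interval with both endpoints in $Z(\om)\cup\{0,1\}$ is silent, and so is a finite disjoint union of silent sets.

Let $\mathcal F_t:=\sigma(U_s:s\le t)$, and define
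\[
\eta_t:=\sum_{k=1}^\infty z^{-k}\,\E(x_{t+k}-h\mid\mathcal F_t),
\qquad
\rho(h):=2\sum_{k=1}^\infty\min(h,m_k).
\]
By dominated convergence, $\rho(h)\to0$ as $h\to0$.

\begin{pro}\label{p:state}
Assume (M).
\begin{enumerate}
\item[(a)] For all $B$, $\om$, and $n$, we have $\E|\eta_0|\le\rho(h)$ and
\[
\E|W_n+z^{-n}\eta_n-\eta_0|^2\le nS_B(\om).
\]
\item[(b)] No set with $0<h<1$ is silent at $\om=0$.
\item[(c)] If $B$ is silent at $\om\ne0$, the stationary process $v_t:=h/(1-z)-\eta_t$ satisfies
\begin{equation}
v_t=zv_{t-1}+x_t\quad\text{a.s.}
\label{rec}
\end{equation}
Moreover, $v_t$ is $\mathcal F_t$-measurable and is also a.s.\ equal to a function of $\{U_s:s>t\}$.
\end{enumerate}
\end{pro}

We call $v_t=v_t^B$ the {\it state} of $B$. It plays the role of the running sum in the coding literature cited above. By its definition it is additive over disjoint silent sets. It equals $0$ for $B=\emptyset$ and $1/(1-z)$ for $B=(0,1]$. Since it can be read from either the past or the future,
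\begin{equation}
|\Pr\{v_0\in A,\,v_n\in A'\}-\Pr\{v_0\in A\}\Pr\{v_n\in A'\}|\le m_n
\label{mix}
\end{equation}
for all Borel sets $A,A'\subseteq\mathbb C$. On the other hand, (\ref{rec}) gives
\begin{equation}
z^{-n}v_n-v_0=\sum_{t=1}^n z^{-t}x_t,
\label{sum}
\end{equation}
which takes only finitely many values. The next two propositions show that (\ref{mix}) and (\ref{sum}) force the state to have an atom, and that for a thin set the atom is at the origin.

\begin{pro}\label{p:atom}
Assume (M), and let $B$ be silent at $\om\ne0$. If $m_r\le1/64$, there is $c\in\mathbb C$ with
\[
\Pr\{v_0=c\}\ge p_*:=\tfrac12(26r)^{-r}.
\]
\end{pro}

\begin{pro}\label{p:thin}
Assume (M), and let $B$ be silent at $\om\ne0$. For every $r\ge1$,
\[
\Pr\{v_0\ne0\}\le\tfrac92\,(2r|B|+m_r).
\]
\end{pro}

In particular, take $r$ with $m_r\le1/64$ and put $h_*:=1/(18r)$. Then
\begin{equation}
\Pr\{v_0^B=0\}>0\quad\text{whenever $B$ is silent at $\om\neq0$ and }|B|\le h_*.
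\label{hstar}
\end{equation}

\section{Characterization of the Zero Frequencies}

For a nonempty binary word $w=w_1\cdots w_n$, define
\[
P_w(X):=\sum_{j=1}^n w_jX^{n-j},\qquad T_w(c):=z^nc+P_w(z).
\]
Then $T_{ww'}=T_{w'}\circ T_w$, where $ww'$ denotes concatenation, and (\ref{rec}) says that $v_n=T_{x_1\cdots x_n}(v_0)$. We need three sets of frequencies.
\begin{itemize}
\item $\Omega_1$ consists of the $\om\ne0$ for which $e^{i\om}$ is a root of $P_{ww'}-P_{w'w}$, for some words $w,w'$ of coprime lengths with $ww'\ne w'w$.
\item $\Omega_2$ consists of the $\om$ for which $e^{i\om}$ is a root of a nonzero polynomial with coefficients in $\{0,1\}$. Roots of such polynomials are studied by Odlyzko and Poonen (1993).
\item $\Omega_3$ consists of the $\om$ for which $e^{i\om}$ is a root of an alternating polynomial
\begin{equation}
P(X)=1-X^{n_1}+X^{n_2}-\dots+X^{n_{2l}},\qquad 0<n_1<\dots<n_{2l}.
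\label{alt}
\end{equation}
\end{itemize}
All three sets are countable, and none contains $0$.

Our constructions use the {\it random concatenation} of two words of coprime lengths. This is the stationary binary sequence formed by writing copies of the two words one after another, each chosen by an independent fair coin. The current word and the position within it form a finite, irreducible, aperiodic Markov chain. In every construction, $y_t$ is a fixed function of a bounded stretch of this chain and of an independent i.i.d.\ sequence. Hence $m_s$ decays geometrically and (M) holds.

\begin{thm}\label{t:one}
There is a series satisfying (M) with $Z(\om)\ne\emptyset$ if and only if $\om\in\Omega_1$. Moreover, given $\delta>0$ and a summable sequence $\{\bar m_s\}$, there is a finite set $\Omega_*\subset\Omega_1$ such that $S(\om,\al)>0$ for all $\om\notin\Omega_*$, all $\al\in[\delta,1-\delta]$, and all series with $m_s\le\bar m_s$.
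\end{thm}

\noindent{\it Proof}. Suppose that $m_s\le\bar m_s$ and $S(\om,\al)=0$ with $\al\in[\delta,1-\delta]$. Then $B=(0,\al]$ is silent, and $\om\ne0$ by Proposition~\ref{p:state}(b). Choose $r$ with $\bar m_r\le1/64$, and take $c$ and $p_*$ from Proposition~\ref{p:atom}. Choose $N$, depending only on $\delta$ and $\{\bar m_s\}$, such that
\begin{equation}
\bar m_N\le\frac{p_*^2}{2},\qquad \frac{1+2\sum_s\bar m_s}{N\delta^2}<\frac{p_*^2}{2}.
\label{N}
\end{equation}
By (\ref{mix}), $\Pr\{v_0=v_n=c\}\ge p_*^2/2$ for $n=N$ and $n=N+1$. If the word $x_1\cdots x_N$ is constant, then $|\sum_{t=1}^N(x_t-\al)|\ge N\delta$. By Chebyshev's inequality and (\ref{N}), this has probability less than $p_*^2/2$.

Hence there are a nonconstant word $w$ of length $N$ and a word $w'$ of length $N+1$ with $T_w(c)=T_{w'}(c)=c$. Then $T_{ww'}(c)=T_{w'w}(c)$, which means $P_{ww'}(z)=P_{w'w}(z)$. If $ww'=w'w$, this word of length $2N+1$ would be invariant under a cyclic shift by $N$. Since $N$ and $2N+1$ are coprime, it would be constant, which it is not. Thus $\om\in\Omega_1$. The finitely many pairs of words of lengths $N$ and $N+1$ give the finite set $\Omega_*$.

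Conversely, let $\om\in\Omega_1$, with words $w,w'$. The affine maps $T_w$ and $T_{w'}$ commute. Since $z\ne1$ and the lengths are coprime, one of them has linear part different from $1$. It has a unique fixed point $c$, which the other map must also fix. Let $\{x_t\}$ be the random concatenation of $w$ and $w'$. Define $v_t:=T_{w''}(c)$, where $w''$ is the part of the current word written up to and including time $t$. This process satisfies (\ref{rec}) and takes finitely many values. By (\ref{sum}) and $z\ne1$, the sums $W_n$ are bounded, so the spectrum of $\{x_t\}$ vanishes at $\om$.

Both letters occur because $ww'\ne w'w$, so $\al_0:=\E x_0\in(0,1)$. Given $\{x_t\}$, draw the $y_t$ independently, uniformly on $(0,\al_0)$ if $x_t=1$ and uniformly on $(\al_0,1)$ otherwise. Then $y_t$ is uniform on $(0,1)$ and $S(\om,\al_0)=0$. \qed

\begin{rem}
The proof, including Propositions~\ref{p:state} and \ref{p:atom}, is unchanged if the $\sigma$-fields are generated by $\{x_t\}$ alone. Thus $\Omega_1$ is also the exact set of spectral zeros of nonconstant stationary binary sequences with summable mixing numbers.
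\end{rem}

Zeros at two nearby levels impose a stronger condition, because the interval between them is a thin silent set.

\begin{thm}\label{t:many}
There is a series satisfying (M) with $Z(\om)$ infinite if and only if $\om\in\Omega_2$. In that case $Z(\om)$ can contain an interval.
\end{thm}

\noindent{\it Proof}. If $Z(\om)$ is infinite, then $\om\ne0$ and there is a silent interval $B$ with $0<|B|\le h_*$. By (\ref{hstar}) and ergodicity, its state a.s.\ visits $0$ at infinitely many negative and infinitely many positive times. With positive probability, therefore, $x_0=1$ and $v_s=v_t=0$ for some $s<0\le t$. The word $w=x_{s+1}\cdots x_t$ contains a $1$, and $P_w(z)=T_w(0)=0$.

Conversely, suppose that $w$ contains a $1$ and $P_w(z)=0$, so that $\sum_jw_jz^{-j}=0$. Let $\{x_t\}$ be the random concatenation of $w$ and the one-letter word $0$, with mean $\al_0$. Give each copy of $w$ an independent label, uniform on $(0,\al_0)$, and let $y_t$ equal that label wherever the copy has a $1$. At all other times draw $y_t$ independently and uniformly on $(\al_0,1)$. The marginal distribution is uniform. For $\al\le\al_0$, each complete copy of $w$ contributes zero to $\sum_{t=1}^nz^{-t}I(y_t\le\al)$. These sums are therefore bounded, and $(0,\al_0]\subseteq Z(\om)$. \qed

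\bigskip
If the zeros fill all levels, thin intervals connect the state of the empty set to the state of the whole unit interval.

\begin{thm}\label{t:all}
There is a series satisfying (M) with $S(\om,\al)=0$ for every $\al\in(0,1)$ if and only if $\om\in\Omega_3$.
\end{thm}

\noindent{\it Proof}. Suppose that $Z(\om)=(0,1)$, so that $\om\ne0$. The countable set
\[
H:=\{P_w(z):w\text{ a binary word}\}
\]
contains $0$ and is mapped into itself by $c\mapsto zc$ and $c\mapsto zc+1$. For any silent $B$, (\ref{rec}) gives $\{v_{t-1}^B\in H\}\subseteq\{v_t^B\in H\}$ a.s. The two events have the same probability, so they coincide a.s. By ergodicity, $\Pr\{v_0^B\in H\}$ is $0$ or $1$.

Take $0=\al_0<\al_1<\dots<\al_L=1$ with spacings at most $h_*$, and let $v_t^{(\ell)}$ be the state of $(0,\al_\ell]$. By additivity and (\ref{hstar}), $\Pr\{v_0^{(\ell)}=v_0^{(\ell-1)}\}>0$. Since $v_0^{(0)}=0\in H$, induction and the zero--one law give $v_0^{(\ell)}\in H$ a.s.\ for every $\ell$. For $\ell=L$, this says that $1/(1-z)=P_w(z)$ for some $w$.

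Let $\Lambda$ be the set of integers $j\ge0$ for which $X^j$ does not occur in $P_w$. Write it as a union of maximal runs of integers,
\begin{equation}
\Lambda=[n_0,n_1)\cup[n_2,n_3)\cup\dots\cup[n_{2l},\infty).
\label{Lam}
\end{equation}
Then $z$ is a root of the polynomial
\[
1-(1-X)P_w(X)=(1-X)\sum_{j\in\Lambda}X^j=X^{n_0}-X^{n_1}+\dots+X^{n_{2l}}.
\]
Dividing by $X^{n_0}$ shows that $\om\in\Omega_3$.

Conversely, let $P(z)=0$ with $P$ as in (\ref{alt}). Define $\Lambda$ by (\ref{Lam}) with $n_0=0$, and put $d:=n_{2l}$. For $s\in\{d,d+1\}$ we have $\Lambda+s\subset\Lambda$. The set $G_s:=\Lambda\setminus(\Lambda+s)$ lies in $[0,2d]$ and satisfies
\[
\sum_{j\in G_s}X^j=(1+X+\dots+X^{s-1})P(X).
\]
As $P$ has real coefficients, this polynomial vanishes at $z^{-1}=\bar z$.

Let $\dots<t_0<t_1<\dots$ be the starting times of the words in a random concatenation with lengths $d$ and $d+1$. The sets $\Lambda+t_j$ decrease in $j$, their union is $\mathbb Z$, and their intersection is empty. Hence the tiles
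\[
(\Lambda+t_j)\setminus(\Lambda+t_{j+1})=t_j+G_{t_{j+1}-t_j}
\]
partition $\mathbb Z$. Give each tile an independent label, uniform on $(0,1)$, and let $y_t$ be the label of the tile containing $t$. For any $\al$, a tile contained in $\{1,\dots,n\}$ contributes zero to $\sum_{t=1}^nz^{-t}I(y_t\le\al)$. The remaining terms number at most $4d$. Therefore $S(\om,\al)=0$. \qed

\begin{cor}\label{c:rat}
Let $\om=2\pi j/k$ with $k\ge2$ and $\gcd(j,k)=1$. There is a series satisfying (M) whose quantile-crossing spectrum vanishes at $\om$ for every level if and only if $k$ is not a power of a prime.
\end{cor}

\noindent{\it Proof}. Let $k$ be a power of the prime $p$. If $P(z)=0$ for some $P$ in (\ref{alt}), the cyclotomic polynomial $\Phi_k$ divides $P$ in $\mathbb Z[X]$. Then $\Phi_k(1)=p$ divides $P(1)=1$, which is impossible. This use of $\Phi_k(1)$ is familiar from the theory of integer tilings (Coven and Meyerowitz 1999).

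Otherwise $k=ab$ with coprime $a,b>1$. The set $\Lambda$ of nonnegative integer combinations of $a$ and $b$ contains $0$ and all large integers. So the left side of the classical identity (Moree 2014, Theorem 1)
\[
(1-X)\sum_{n\in\Lambda}X^n=\frac{(1-X)(1-X^{ab})}{(1-X^a)(1-X^b)}
\]
has the form (\ref{alt}). The right side vanishes at every primitive $k$th root of unity. \qed

\bigskip
The obstructions also limit the depth of troughs that do not reach zero.

\begin{thm}\label{t:floor}
Fix $\delta>0$ and a summable sequence $\{\bar m_s\}$, and let $\mathcal P$ be the class of series with $m_s\le\bar m_s$.
\begin{enumerate}
\item[(a)] If $\Gamma$ is a closed set of frequencies disjoint from the finite set $\Omega_*$ of Theorem~\ref{t:one}, then $S$ is bounded away from zero on $\Gamma\times[\delta,1-\delta]$, uniformly over $\mathcal P$.
\item[(b)] If $\om\notin\Omega_3$, then $\max_\al S(\om,\al)$ is bounded away from zero, uniformly over $\mathcal P$.
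\end{enumerate}
\end{thm}

\noindent{\it Proof}. Any sequence in $\mathcal P$ has a subsequence along which the laws of $\{U_t\}$ converge weakly on $[0,1]^{\mathbb Z}$. The limit is stationary with uniform marginals, so finite unions of finite-dimensional rectangles are continuity sets. The mixing inequalities pass to the limit for these sets, and extend by approximation to the $\sigma$-fields they generate. Thus the limit belongs to $\mathcal P$. Each $R(\tau,\cdot)$ converges pointwise, and hence uniformly by the Lipschitz bound. Domination by $\bar m_{|\tau|}$ gives uniform convergence of the spectra. If (a) or (b) failed, the limit would contradict Theorem~\ref{t:one} or Theorem~\ref{t:all}, respectively. \qed

\section{Positivity of the Quantile-Crossing Spectrum}

The series constructed for Theorems~\ref{t:many} and \ref{t:all} repeat their values, although their marginal distributions are continuous. The next theorem shows that this cannot be avoided. Consider the assumption
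\begin{enumerate}
\item[(T)] $\Pr\{y_0=y_\tau\}=0$ for all $\tau\ge1$.
\end{enumerate}

\begin{thm}\label{t:ties}
Under (M) and (T), the set $C:=\{\al\in[0,1]:\min_\om S(\om,\al)=0\}$ is closed and has Lebesgue measure zero. Conversely, every closed set of measure zero in $[0,1]$ that contains $0$ and $1$ arises in this way from a series satisfying (M) and (T).
\end{thm}

\noindent{\it Proof}. The set $C$ is closed because $S$ is continuous on a compact domain. Since $\Omega_1$ is countable, it suffices to prove $|Z(\om)|=0$ for each fixed $\om\ne0$.

A finite subset of $Z(\om)$ cuts $(0,1]$ into silent intervals $B_1,\dots,B_L$. Let $\nu_t$ be the number of these intervals whose state at time $t$ is nonzero. We claim that, whatever the subset,
\begin{equation}
\Pr\{\nu_0\ge k\}\le18\,(2r/k+m_r)\qquad(k\ge2,\ r\ge1).
\label{nu}
\end{equation}
Select each interval with probability $1/k$, independently of the others and of the series, and let $B$ be the union of those selected. Then $\E|B|=1/k$. Averaging Proposition~\ref{p:thin} over the selection gives
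\[
\Pr\{v_0^B\ne0\}\le\tfrac92(2r/k+m_r).
\]
Now condition on a realization of the series with $\nu_0\ge k$. Mark $k$ intervals with nonzero states, and condition also on the selection of the unmarked ones. The events that no marked interval is selected and that exactly one is selected have probabilities $(1-1/k)^k$ and $(1-1/k)^{k-1}$, both at least $1/4$. If the states of the selected unmarked intervals have a nonzero sum, the first event gives $v_0^B\ne0$. Otherwise the second does. Hence $\Pr\{v_0^B\ne0\}\ge\frac14\Pr\{\nu_0\ge k\}$, which proves (\ref{nu}).

Fix $r$ and then $k$ so that the right side of (\ref{nu}) is at most $1/4$. If $B_\ell$ contains exactly one of $U_1,\dots,U_n$, then (\ref{sum}) shows that its state is nonzero at time $0$ or at time $n$. The number of observations that are alone in their intervals is therefore at most $\nu_0+\nu_n$. It reaches $2k$ with probability at most $1/2$.

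Let the finite subsets increase to a dense subset of $Z(\om)$. All but countably many points of $Z(\om)$ are limits of points of $Z(\om)$ from both sides, and the interval containing such a point shrinks to that point. By (T), a.s.\ every $U_t\in Z(\om)$ with $1\le t\le n$ is eventually alone in its interval. Fatou's lemma gives
\[
\Pr\Big\{\sum_{t=1}^nI(U_t\in Z(\om))\ge2k\Big\}\le\tfrac12\quad\text{for all }n.
\]
By the ergodic theorem, $|Z(\om)|=0$.

For the converse, let $C$ be the prescribed set. Take a series $\{y_t^*\}$ from the proof of Theorem~\ref{t:all}, with zeros at all levels at a frequency $\om_0$. Given this series, draw the $y_t$ independently, each uniformly on the component of $[0,1]\setminus C$ that contains $y_t^*$. The new series has uniform marginals and satisfies (M) and (T). For $\al\in C$ its crossing process is unchanged, so $S(\om_0,\al)=0$. For $\al$ in a component $(a,b)$, the indicator $I(y_t\le\al)$ is the sum of its conditional mean given $\{y_t^*\}$ and a white noise uncorrelated with that mean at all lags. The noise has variance $(\al-a)(b-\al)/(b-a)>0$, which is a lower bound for $S(\cdot,\al)$. \qed

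\bigskip
To remove the exceptional levels, we use a quantitative condition on an interval $[\alu,\albar]\subset(0,1)$:
\begin{enumerate}
\item[(D)] There is $\kappa<\infty$ such that $\Pr\{U_0\in B,U_\tau\in B\}\le\kappa|B|^2$ for all $\tau\ge1$ and all intervals $B\subseteq[\alu,\albar]$.
\end{enumerate}
It holds if the bivariate copula densities are bounded on $[\alu,\albar]^2$ uniformly in the lag. It does not by itself exclude zeros, because the series constructed for Theorem~\ref{t:one} satisfies it.

\begin{thm}\label{t:cusp}
Assume (M) and (D). For every $\ep>0$ there is $h(\ep)>0$, depending only on $\ep$, $\kappa$, and $\{m_s\}$, such that
\begin{equation}
S_B(\om)\ge(1-\ep)|B|
\label{band}
\end{equation}
for all $\om$ and all intervals $B\subseteq[\alu,\albar]$ with $|B|\le h(\ep)$. Consequently:
\begin{enumerate}
\item[(a)] $S$ has finitely many zeros $(\om,\al)$ with $\al\in(\alu,\albar)$, and at each of them
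\[
\liminf_{\al'\to\al}\frac{S(\om,\al')}{|\al'-\al|}\ge1.
\]
\item[(b)] If $S(\om,\cdot)$ is differentiable at $\al\in(\alu,\albar)$, then $S(\om,\al)>0$.
\item[(c)] Let $0<h_0\le h(1/2)$. If $S(\om,\cdot)$ has a second derivative bounded in absolute value by $K>0$ on $[\al-h_0,\al+h_0]\subseteq[\alu,\albar]$, then
\[
S(\om,\al)\ge\min\Big\{\frac{h_0}{16},\frac1{128K}\Big\}.
\]
\end{enumerate}
\end{thm}

\noindent{\it Proof}. Let $0<h=|B|<\gamma<1/2$, and put $n:=\lfloor\gamma/h\rfloor$ and $J:=\sum_{t=1}^nx_t$. From $I(J=1)\ge J-J(J-1)$ and (D),
\[
\Pr\{J=1\}\ge\gamma-h-\kappa\gamma^2.
\]
On this event $|W_n|\ge1-nh\ge1-\gamma$. By Proposition~\ref{p:state}(a) and Markov's inequality, $|\eta_0|+|\eta_n|>\gamma$ has probability at most $2\rho(h)/\gamma$. The second inequality in Proposition~\ref{p:state}(a), together with $n\le\gamma/h$, now gives
\[
\frac{S_B(\om)}{h}\ge(1-2\gamma)^2\Big\{1-\kappa\gamma-\frac h\gamma-\frac{2\rho(h)}{\gamma^2}\Big\}.
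\]
Taking first $\gamma$ and then $h$ small proves (\ref{band}).

If $S(\om,\al)=0$, then (\ref{tri}) and (\ref{band}) give $S(\om,\al')\ge(1-\ep)|\al'-\al|$ for all $\al'\in[\alu,\albar]$ within $h(\ep)$ of $\al$. This proves the inequality in (a) and shows that each frequency carries finitely many zeros in the interval. Only finitely many frequencies occur, by Theorem~\ref{t:one}. Part (b) follows because a nonnegative function has derivative zero at any interior zero where it is differentiable.

For (c), put $h:=\min\{h_0,1/(8K)\}$. Choose $\al'=\al\pm h$ with the sign that makes the linear Taylor term nonpositive. Then $S(\om,\al')\le S(\om,\al)+h/16$. By (\ref{tri}) and (\ref{band}), $h/2\le4\{S(\om,\al)+h/16\}$, so $S(\om,\al)\ge h/16$. \qed

\section{Examples}

Theorems~\ref{t:one}--\ref{t:all} imply $\Omega_3\subseteq\Omega_2\subseteq\Omega_1$. The following three cases illustrate these sets and show that both inclusions are strict.

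In the first case, take $P(X)=1-X+X^2$ in Theorem~\ref{t:all}. The tiles are translates of $\{0,3\}$ and $\{0,2,4\}$, each shape occurring at rate $1/5$. Conditioning on the tiling gives
\begin{align*}
S(\om,\al)&=\tfrac15\al(1-\al)\{|1+z^3|^2+|1+z^2+z^4|^2\}\\
&=\tfrac15\al(1-\al)\{5+4\cos2\om+2\cos3\om+2\cos4\om\}.
\end{align*}
This spectrum is a polynomial in $\al$ and vanishes along the whole line $\om/2\pi=1/6$. So (D) cannot be dropped from Theorem~\ref{t:cusp}(b). Irrational values of $\om/2\pi$ also occur in $\Omega_3$. The alternating polynomial
\[
1-X+X^3-X^4+X^5-X^6+X^7-X^9+X^{10}
\]
is the polynomial of Lehmer (1933) evaluated at $-X$. It has eight roots on the unit circle, none of them a root of unity.

In the second case, let $\om=2\pi/k$ with $k$ a prime power. Then $z$ is a root of $1+X+\dots+X^{k-1}$, so $\om\in\Omega_2\setminus\Omega_3$ by Corollary~\ref{c:rat}. In the construction for Theorem~\ref{t:many}, let $w$ consist of $k$ ones and bias the coin toward $w$. This makes $\al_0$ as close to $1$ as we wish. The zeros can thus cover any prescribed compact interval of levels, although they can never cover $(0,1)$.

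In the third case, take $w=0110$ and $w'=10001$. Then
\[
P_{w'w}(X)-P_{ww'}(X)=(X^2-1)(X^6-X^5-X^3-X+1).
\]
The second factor equals $X^3(Y^3-Y^2-3Y+1)$ with $Y:=X+1/X$. The cubic is irreducible over the rationals and has one root in each of $(-2,0)$, $(0,2)$, and $(2,3)$. The first two roots give zeros of $S$ at level $\al_0=4/9$, with $\om/2\pi\approx0.383$ and $0.225$. Suppose that a nonzero polynomial $Q$ with coefficients in $\{0,1\}$ vanished at one of these values of $z$. Then $Q(X)Q(1/X)$, an integer polynomial in $Y$, would vanish at all three roots of the cubic. The third root corresponds to a positive $X$, which is impossible. Both frequencies therefore lie in $\Omega_1\setminus\Omega_2$.

The third case also shows that the order $1/K$ in Theorem~\ref{t:cusp}(c) is best possible. For small $\ep>0$, take a nonincreasing continuously differentiable function $\psi$ that equals $1$ below $\al_0-\ep$ and $0$ above $\al_0+\ep$, with $\int_0^1\psi=\al_0$ and $|\psi'|\le1/\ep$. Given $\{x_t\}$, draw the $y_t$ independently with density $\psi/\al_0$ if $x_t=1$ and $(1-\psi)/(1-\al_0)$ otherwise. The marginal is uniform, and (M) and (D) hold uniformly in $\ep$. With $\Psi(\al):=\int_0^\al\psi$,
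\[
\Pr\{y_t\le\al\mid x_t\}=\al+\frac{\Psi(\al)-\al\al_0}{\al_0(1-\al_0)}\,(x_t-\al_0).
\]
At either of the two frequencies it follows that
\[
S(\om,\al)=\al(1-\al)-\frac{\{\Psi(\al)-\al\al_0\}^2}{\al_0(1-\al_0)}.
\]
Here $S(\om,\al_0)\le2\ep$, while the second derivative in $\al$ is $O(1/\ep)$.

\section{Extensions}

Theorem~\ref{t:cusp} also applies to the biquantile-crossing spectrum
\[
S(\om,\al,\al'):=\lim_{n\to\infty}n^{-1}\E\Big\{W_n^{(0,\al]}\,\overline{W_n^{(0,\al']}}\Big\},
\]
which is, up to normalization, the copula spectral density kernel of Dette et al.\ (2015). It is nonnegative definite, and its diagonal is $S(\om,\al)$.

\begin{thm}\label{t:pd}
Assume (M) and (D). Fix $\om$ and distinct levels $\al_1,\dots,\al_L\in(\alu,\albar)$. Suppose that, for each $j$, the functions $S(\om,\cdot)$ and $S(\om,\al_k,\cdot)$ for $k\ne j$ are differentiable at $\al_j$. Then the matrix $[S(\om,\al_j,\al_k)]_{j,k=1}^L$ is positive definite.
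\end{thm}

\noindent{\it Proof}. Otherwise $\sum_{j,k}c_j\bar c_kS(\om,\al_j,\al_k)=0$ for some nonzero vector, and we may assume $c_1=1$. The Cauchy--Schwarz inequality gives $\sum_jc_jS(\om,\al_j,\beta)=0$ for every $\beta$. Hence $S(\om,\al_1,\beta)$ is differentiable at $\beta=\al_1$, and so is
\[
S(\om,\al_1)+S(\om,\beta)-2\,\mathrm{Re}\,S(\om,\al_1,\beta).
\]
This expression equals $S_B(\om)$ for the interval $B$ between $\al_1$ and $\beta$. It is nonnegative and vanishes at $\beta=\al_1$, so it is $o(|\beta-\al_1|)$. This contradicts (\ref{band}). \qed

\bigskip
Under these conditions the coherence between two different levels is strictly less than one. Li (2024, Section 6) tentatively suggests estimating the biquantile-crossing spectrum by a product of two fitted AR transfer functions. For a scalar series that estimator has rank one, so it cannot be consistent for the matrix in Theorem~\ref{t:pd} when $L\ge2$.

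\section{Concluding Remarks}

Under summable strong mixing, the zeros of the quantile-crossing spectrum are confined to three explicit sets of frequencies, according to whether they occupy one level, infinitely many levels, or all levels. For AR estimation the implication is favorable. Under (D), the smoothness across quantiles that motivates spline autoregression already guarantees a positive spectrum. A deep trough in frequency must then come with large curvature in the level.

Some assumption beyond summable autocovariances is needed. The discrete sine process of density $\al$ is binary and mixing in the ergodic-theoretic sense (Lyons and Steif 2003). Its autocovariances $-\sin^2(\pi\al\tau)/(\pi\tau)^2$ at lags $\tau\ne0$ sum to $-\al(1-\al)$, so its spectrum vanishes at frequency zero. We have not determined whether (M) can be replaced by strong mixing without a rate, together with summable autocovariances. We also leave open whether $\Omega_1$ accounts for every root other than $1$, on the unit circle, of a nonzero polynomial with coefficients $0$ and $\pm1$.

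\section*{Appendix: On the State Process}

We work on the sequence space of $\{U_t\}$ with its shift. Strong mixing implies that the shift is ergodic and has no eigenvalue other than $1$. We also use the following covariance inequality: if two $\sigma$-fields have mixing number at most $m$, then complex random variables bounded by $1$ and measurable with respect to them have covariance at most $16m$ in absolute value. For both facts see Bradley (2007).

The first proof uses the martingale decomposition of Gordin (1969). See Esseen and Janson (1985) for its $L^1$ form, and Peligrad and Wu (2010) for its use with Fourier sums. Part (b) is the classical exponentiation argument behind the zero-frequency results cited in Section 1.

\bigskip\noindent
{\it Proof of Proposition~\ref{p:state}}. (a) We have
\[
\E|\E(x_k-h\mid\mathcal F_0)|=2\sup_{A\in\mathcal F_0}\{\Pr(A,\,x_k=1)-h\Pr(A)\}\le2\min(h,m_k).
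\]
So the series for $\eta_t$ converges absolutely, a.s.\ and in $L^1$, and $\E|\eta_0|\le\rho(h)$. Let $\Pi_t:=\E(\cdot\mid\mathcal F_t)-\E(\cdot\mid\mathcal F_{t-1})$ and
\[
D_t^{(j)}:=\sum_{k=0}^jz^{-k}\,\Pi_tx_{t+k}.
\]
As $j\to\infty$, these variables converge a.s.\ and in $L^1$ to the stationary martingale differences
\[
D_t:=x_t-h+\eta_t-z\eta_{t-1}.
\]
The $\Pi_t$ are mutually orthogonal projections in $L^2$, and $\Pi_tW_n=z^{-t}D_t^{(n-t)}$ for $1\le t\le n$. Bessel's inequality and stationarity give
\[
\E|W_n|^2\ge\sum_{j=0}^{n-1}\E|D_0^{(j)}|^2.
\]
Divide by $n$ and apply Fatou's lemma to obtain
\[
\E|D_0|^2\le\liminf_j\E|D_0^{(j)}|^2\le S_B(\om).
\]
Part (a) follows from the orthogonality of the $D_t$ and the identity
\[
\sum_{t=1}^nz^{-t}D_t=W_n+z^{-n}\eta_n-\eta_0.
\]

(b) If $B$ is silent, then $D_t=0$ a.s. When $z=1$, the variable $\eta_t$ is real and $x_t$ is an integer, so
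\[
\exp(2\pi i\eta_t)=\exp(2\pi ih)\exp(2\pi i\eta_{t-1}).
\]
Thus $\exp(2\pi ih)$ is an eigenvalue of the shift, which forces $h\in\{0,1\}$.

(c) When $z\ne1$, the equation $D_t=0$ is (\ref{rec}), and $v_t$ is $\mathcal F_t$-measurable by definition. Also $\eta_0=W_n+z^{-n}\eta_n$ for every $n$. Since $z$ is not an eigenvalue of the shift, the mean ergodic theorem gives
\[
N^{-1}\sum_{n=1}^Nz^{-n}\eta_n\to0\quad\text{in }L^1.
\]
Here the theorem is applied to bounded approximations of $\eta_0$, and the averages are contractions in $L^1$. Hence $\eta_0$ is the $L^1$ limit of $N^{-1}\sum_{n=1}^NW_n$, which depends only on $\{U_s:s>0\}$. \qed

\bigskip
The next proof combines Dirichlet's box principle with Wiener's formula for the atoms of a measure. The idea of producing almost invariant functions from a nonatomic law is borrowed from the ergodic theory of amenable groups (Schmidt 1981).

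\bigskip\noindent
{\it Proof of Proposition~\ref{p:atom}}. Write $\langle\xi,c\rangle:=\mathrm{Re}(\bar\xi c)$ and $\varphi(\xi):=\E\exp(2\pi i\langle\xi,v_0\rangle)$. Let $\Xi$ be the set of $\xi\in\mathbb C$ such that $\langle\xi,z^{-t}\rangle$ is within $1/(26r)$ of an integer for each $t=1,\dots,r$. For $\xi\in\Xi$, put
\[
f:=\exp(2\pi i\langle\xi,v_0\rangle),\qquad g:=\exp(2\pi i\langle\xi,z^{-r}v_r\rangle).
\]
By (\ref{sum}), $|f-g|\le2\pi/26<1/4$. Since $\E|f-\E f|\le1$, the covariance inequality and (\ref{mix}) give
\[
1-|\varphi(\xi)|^2=\E\{(f-\E f)\bar f\}\le|\E\{(f-\E f)\bar g\}|+\tfrac14\le16m_r+\tfrac14\le\tfrac12.
\]
So $|\varphi|^2\ge1/2$ on $\Xi$.

Let $\xi'$ and $\xi''$ be independent centered Gaussian vectors in the plane, each with covariance $\sigma^2$ times the identity. Divide the torus $(\mathbb R/\mathbb Z)^r$ into $(26r)^r$ equal cubes, and map $\xi$ to $(\langle\xi,z^{-t}\rangle)_{t=1}^r$ modulo $1$. By the Cauchy--Schwarz inequality, the images of $\xi'$ and $\xi''$ fall in the same cube with probability at least $(26r)^{-r}$. In that event $\xi'-\xi''\in\Xi$. Therefore, with $v_0'$ an independent copy of $v_0$,
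\[
p_*\le\E|\varphi(\xi'-\xi'')|^2=\E\exp(-4\pi^2\sigma^2|v_0-v_0'|^2).
\]
Letting $\sigma\to\infty$ gives
\[
p_*\le\Pr\{v_0=v_0'\}=\sum_c\Pr\{v_0=c\}^2\le\max_c\Pr\{v_0=c\},
\]
as required. \qed

\bigskip\noindent
{\it Proof of Proposition~\ref{p:thin}}. Put $\ep:=2rh+m_r$. We may assume $\ep<2/9$, since the bound is otherwise trivial. Let $\mu$ be the law of $v_0$. By (\ref{sum}), $\Pr\{z^{-r}v_r\ne v_0\}\le rh$. For every Borel set $A\subseteq\mathbb C$, (\ref{mix}) then gives
\[
rh\ge\Pr\{v_0\in A,\ z^{-r}v_r\notin A\}\ge\mu(A)\{1-\mu(A)-rh\}-m_r.
\]
Hence $\mu(A)\{1-\mu(A)\}\le\ep<2/9$, and no Borel set has mass in $[1/3,2/3]$.

Let $c_1$ be a median of $\mathrm{Re}\,v_0$. Each of the events $\mathrm{Re}\,v_0<c_1$ and $\mathrm{Re}\,v_0>c_1$ has probability at most $1/2$, hence less than $1/3$. So the vertical line through $c_1$ has mass greater than $1/3$, hence greater than $2/3$. The same holds for some horizontal line. Their point of intersection $c$ has mass greater than $1/3$, hence greater than $2/3$.

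Since $h<1/9$, the event $\{v_0=v_1=c,\ x_1=0\}$ has positive probability. By (\ref{rec}), $c=zc$, so $c=0$. Taking $A=\{0\}$ gives $\Pr\{v_0\ne0\}\le3\ep/2$. \qed

\section*{References}
{\footnotesize
\begin{description}
\item Aizenman, M., Goldstein, S., and Lebowitz, J. (2001). Bounded fluctuations and translation symmetry breaking in one-dimensional particle systems. {\it Journal of Statistical Physics}, 103, 601--618.
\item Berk, K. (1974). Consistent autoregressive spectral estimates. {\it Annals of Statistics}, 2, 489--502.
\item Borichev, A., Sodin, M., and Weiss, B. (2017). Spectra of stationary processes on $\mathbb Z$. arXiv:1701.03407.
\item Bradley, R. (2007). {\it Introduction to Strong Mixing Conditions}, Volume 1. Heber City, UT: Kendrick Press.
\item Coven, E., and Meyerowitz, A. (1999). Tiling the integers with translates of one finite set. {\it Journal of Algebra}, 212, 161--174.
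\item Dette, H., Hallin, M., Kley, T., and Volgushev, S. (2015). Of copulas, quantiles, ranks and spectra: an $L_1$-approach to spectral analysis. {\it Bernoulli}, 21, 781--831.
\item Esseen, C.-G., and Janson, S. (1985). On moment conditions for normed sums of independent variables and martingale differences. {\it Stochastic Processes and their Applications}, 19, 173--182.
\item Gordin, M. (1969). The central limit theorem for stationary processes. {\it Soviet Mathematics Doklady}, 10, 1174--1176.
\item Hagemann, A. (2013). Robust spectral analysis. arXiv:1111.1965.
\item Hal\'asz, G. (1976). Remarks on the remainder in Birkhoff's ergodic theorem. {\it Acta Mathematica Academiae Scientiarum Hungaricae}, 28, 389--395.
\item Kedem, B. (1986). Spectral analysis and discrimination by zero-crossings. {\it Proceedings of the IEEE}, 74, 1477--1493.
\item Kley, T., Volgushev, S., Dette, H., and Hallin, M. (2016). Quantile spectral processes: Asymptotic analysis and inference. {\it Bernoulli}, 22, 1770--1807.
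\item Lehmer, D. (1933). Factorization of certain cyclotomic functions. {\it Annals of Mathematics}, 34, 461--479.
\item Li, T.-H. (2024). Quantile-crossing spectrum and spline autoregression estimation. arXiv:2412.02513 (version of September 2025).
\item Linton, O., and Whang, Y.-J. (2007). The quantilogram: With an application to evaluating directional predictability. {\it Journal of Econometrics}, 141, 250--282.
\item Lyons, R., and Steif, J. (2003). Stationary determinantal processes: Phase multiplicity, Bernoullicity, entropy, and domination. {\it Duke Mathematical Journal}, 120, 515--575.
\item Marcus, B., and Siegel, P. (1987). On codes with spectral nulls at rational submultiples of the symbol frequency. {\it IEEE Transactions on Information Theory}, 33, 557--568.
\item Moree, P. (2014). Numerical semigroups, cyclotomic polynomials, and Bernoulli numbers. {\it American Mathematical Monthly}, 121, 890--902. arXiv:1308.3972.
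\item Odlyzko, A., and Poonen, B. (1993). Zeros of polynomials with 0, 1 coefficients. {\it L'Enseignement Math\'ematique}, 39, 317--348.
\item Peligrad, M., and Wu, W. (2010). Central limit theorem for Fourier transforms of stationary processes. {\it Annals of Probability}, 38, 2009--2022.
\item Petersen, K. (1986). Chains, entropy, coding. {\it Ergodic Theory and Dynamical Systems}, 6, 415--448.
\item Schmidt, K. (1981). Amenability, Kazhdan's property T, strong ergodicity and invariant means for ergodic group-actions. {\it Ergodic Theory and Dynamical Systems}, 1, 223--236.
\end{description}
}

\end{document}
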